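# Exact Thresholds and the Specialization Frontier for Merge-Aware Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Merge-aware fine-tuning trains each expert separately and gives up some own-task accuracy so that the experts can later be merged. We determine exactly how much must be given up. We consider quadratic tasks with a common minimizer, whose squared distance from the base model defines a condition number $\kappa$, and we ask only that the merged model improve on the base model for every task. Unregularized fine-tuning guarantees this for $\kappa<9$ and for no $\kappa>9$. With a curvature-guided penalty of normalized strength $\mu$, the threshold is exactly $(1+2(\sqrt\mu+\sqrt{1+\mu})^2)^2$. At this threshold no merge operator that reads only checkpoints and diagonal curvature can guarantee an improvement. We then optimize over all training rules. The largest share of its attainable loss decrease that an expert can be guaranteed is an explicit algebraic function $\eta_*(\kappa)$, lying between $64/(\kappa+55)$ and $64/(\kappa+39)$. Below $\eta_*$, an explicit rule and a data-free merge succeed for any number of tasks. Above it, every randomized rule has a two-task instance in dimension $d$ on which the best nonnegative weights recover an $O(1/d)$ share. The constant $9$ and both asymptotic orders persist for smooth convex losses.

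## 1 Introduction

Task arithmetic [2] combines experts $\theta_0+\tau_k$, fine-tuned separately from a base model $\theta_0$, into the model $\theta_0+\sum_k\lambda_k\tau_k$ with $\lambda_k\ge0$. Moayedikia [1] prepares the experts for this step by training them with the penalty $\frac\mu2\|\theta-\theta_0\|^2_{\bar S_0}$, where $\bar S_0$ is a curvature statistic of the base model. If the task Hessians are at most $c\bar S_0$, the curvature term of the merged model's excess loss is then at most a multiple of $c/\mu$.

A first-order term escapes that bound [1, Proposition 5.4]. The bound is also relative to the experts, and a strong penalty makes the experts poor. The resulting trade-off between specialization and merging is examined in [1] by experiment.

This leaves two questions. How strong must the penalty be before merging is guaranteed to be better than keeping the base model? And how much more accurate could the experts be under the best possible training rule?

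We answer both exactly for quadratic tasks with a common minimizer, so that joint training would solve every task. We first give a criterion, computed from a single task, that accounts for the first-order term and is necessary as well as sufficient against the worst sibling task (Theorem 3.1). Applied to the penalty, it shows that the critical value of $\mu/c$ is $(\sqrt\kappa-3)^2/(8(\sqrt\kappa-1))$ (Theorem 4.1). Our main result is the exact frontier over all rules that train each task without seeing the others (Theorem 5.1). At $\kappa=100$, a sufficient penalty can leave an expert with under $3\%$ of its attainable loss decrease. Another rule guarantees $45\%$, and no rule reaches $46\%$ while keeping a dimension-free benefit from merging.

The tools are classical: projection onto a cone, extremal polynomials and random rotations. The new content is the reduction of mergeability to a single-task problem and the solution of the two extremal problems that result.

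Section 2 gives the setting. Sections 3–5 state the three theorems, Section 6 treats convex losses, and Section 7 compares with earlier work. Appendix A contains all proofs.

**Notation.** We write $\|x\|_H^2=x^\top Hx$, $H^+$ for the pseudoinverse, and $\preceq$ for the Loewner order.

## 2 Setting and Assumptions

There are $K$ losses $\mathcal L_k$ on $\mathbb R^d$, with minimum values $\mathcal L_k^\star<\mathcal L_k(\theta_0)$. Outside Section 6 they are convex quadratics, as in linearized fine-tuning with squared loss.

**Assumption 1 (Curvature domination).** There are $\bar S_0\succ0$ and $c>0$ with $\nabla^2\mathcal L_k\preceq c\bar S_0$ for all $k$.

This is Assumption 5 of [1]; a singular $\bar S_0$ is handled by restricting to its range. We use $(c\bar S_0)^{1/2}(\theta-\theta_0)$ as the parameter and write $\mu$ for $\mu/c$. The base model is then $0$, the Hessians are at most $I$, and the penalty is $\frac\mu2\|\theta\|^2$. A task has the form
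$$\mathcal L(\theta)=\mathcal L^\star+\tfrac12\|\theta-\bar\theta\|_H^2,\qquad 0\preceq H\preceq I,\qquad 0\ne\bar\theta\in\operatorname{range}H .$$
Here $\bar\theta$ is the minimum-norm minimizer. We put
$$g=H\bar\theta=-\nabla\mathcal L(0),\qquad p=\langle g,\bar\theta\rangle=2\bigl(\mathcal L(0)-\mathcal L^\star\bigr).$$

**Assumption 2 (Compatibility).** The tasks have a common minimizer.

Compatibility strengthens our lower bounds, since no failure can be blamed on conflicting objectives. The upper bounds rely on it.

**Definition 2.1 (Conditioning and share).** The *conditioning* of a collection is $\|\theta^\star\|^2/\min_kp_k$, where $\theta^\star$ is its common minimizer of least norm. The *share* of a model $\theta$ on task $k$ is
$$\operatorname{sh}_k(\theta)=\frac{\mathcal L_k(0)-\mathcal L_k(\theta)}{\mathcal L_k(0)-\mathcal L_k^\star}.$$

In the original coordinates, the conditioning is
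$$\frac{c\,\|\theta^\star-\theta_0\|^2_{\bar S_0}}{2\min_k(\mathcal L_k(\theta_0)-\mathcal L_k^\star)}\ \ge1 .$$
Our guarantees depend on the choice of $\bar S_0$ only through this number and $\mu/c$. The base model has share $0$ and joint training has share $1$. For quadratics,
$$\operatorname{sh}(\theta)=\frac{2\langle g,\theta\rangle-\|\theta\|_H^2}{p}=1-\frac{\|\theta-\bar\theta\|_H^2}{p}.\tag{1}$$
The *mean share* is the average of the shares over the tasks.

**Definition 2.2 (Blind rule).** A *blind rule* computes $\tau_k$ as a measurable function of $(H_k,g_k)$, the index $k$, and a random seed that may be shared by all tasks.

A blind rule may know $K$ and a bound on the conditioning. Its computation is unrestricted.

## 3 A Single-Task Criterion

Gradient descent in the base metric keeps $\tau$ in $\operatorname{range}H$. For such an expert and for $\kappa\ge\|\bar\theta\|^2/p$, define the *margin*
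$$\alpha_\kappa(\mathcal L,\tau)=1-\inf_{t>0,\ s\ge0}\ \frac{\|g+t\bar\theta-s\tau\|^2+t^2(\kappa p-\|\bar\theta\|^2)}{4tp}.\tag{2}$$
It involves no other task.

**Algorithm 1 (Projection merge).** The inputs are the vectors $\tau_k$, the scalars $o_k=\langle\tau_k,\bar\theta_k\rangle$ reported by the trainers, and numbers $\alpha,\kappa>0$.

1. Find $\hat\lambda\ge0$ minimizing $\|\sum_k\lambda_k\tau_k\|^2-2\sum_k\lambda_ko_k$.
2. Return $(\alpha/\kappa)\sum_k\hat\lambda_k\tau_k$.

**Theorem 3.1 (Exact single-task criterion).**

(a) Suppose a collection has conditioning at most $\kappa$, and each expert $\tau_k\in\operatorname{range}H_k$ has margin at least $\alpha>0$. Then Algorithm 1 gives every task a share of at least $\alpha^2/\kappa$.

(b) Suppose $H$ is singular and $\alpha_\kappa(\mathcal L,\tau)\le0$. Then there is a symmetric orthogonal matrix $Q$ such that the pair $(\mathcal L,\mathcal L\circ Q)$ has conditioning at most $\kappa$, and no nonnegative combination of $\tau$ and $Q\tau$ has positive mean share.

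The proof is in Appendix A.1. In (b), $Q\tau$ is the expert that a rotation-equivariant rule returns on the second task. For such rules, the worst collection is a task and its mirror image.

**Example 3.2 (One gradient step).** The expert $\tau=g$ has margin $1$: take $s=1$ and $t\to0$. One-step experts can therefore always be merged to give every task a share of $1/\kappa$. This includes all the hard instances below.

## 4 The Threshold of the Curvature-Guided Penalty

The penalized objective of [1] has the minimizer $\tau^\mu=(H+\mu I)^{-1}g$. We set $\tau^0=\bar\theta$ and define
$$\kappa_\mu=\Bigl(1+2\bigl(\sqrt\mu+\sqrt{1+\mu}\bigr)^2\Bigr)^2 .$$
Thus $\kappa_0=9$, and $\kappa_\mu\sim64\mu^2$ as $\mu\to\infty$.

**Theorem 4.1 (Penalty threshold).** Let every task use the expert $\tau^\mu$.

(a) Let $\mu\ge0$ and $\kappa<\kappa_\mu$. On every collection of conditioning at most $\kappa$, Algorithm 1 with $\alpha=\frac12(1-\kappa/\kappa_\mu)$ gives every task a share of at least $(1-\kappa/\kappa_\mu)^2/(4\kappa)$.

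(b) For every $\mu>0$, there is a pair of tasks in $\mathbb R^3$ of conditioning $\kappa_\mu$ on which every nonzero vector in the span of the two experts has negative mean share.

(c) There are two such pairs with the same experts, the same scalars $o_k$ and the same Hessian diagonals, such that the two mean shares of every $\theta\ne0$ have a negative sum.

See Appendix A.2. For $\kappa>9$, solving $\kappa_\mu>\kappa$ shows that a penalty $\mu>0$ guarantees an improving merge exactly when
$$\mu>\mu_*(\kappa)=\frac{(\sqrt\kappa-3)^2}{8(\sqrt\kappa-1)}.\tag{3}$$

**Remark 4.2 (Other merge operators).** Take $\bar S_0$ diagonal, so that our normalization preserves the coordinate axes. An operator that reads only checkpoints and Hessian diagonals returns the same model on both pairs in (c). It either returns the base model or does worse than it on one pair. This covers TIES [10], diagonal-curvature averaging [9] and, in expectation, DARE [11].

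**Remark 4.3 (The first-order term cannot be removed).** In (b), both experts lower their losses by the same amount $\Delta$. At every choice of weights, some task has excess loss at least $\Delta$ over its expert. Meanwhile [1, Theorem 5.3] bounds the curvature term at weights $(\frac12,\frac12)$ by $\Delta/\mu$. So the hypotheses of that theorem imply no excess-loss bound $\vartheta\Delta$ with $\vartheta<1$, however $\mu$ and the weights are chosen. Zero weights attain $\vartheta=1$.

## 5 The Frontier over All Training Rules

For $\kappa>9$, let $q_*\in(\frac12,1)$ solve
$$\kappa=\frac{(2+q_*)(2q_*+1)}{q_*(2q_*-1)},\qquad\text{that is,}\qquad q_*=\frac{\kappa+5+\sqrt{\kappa^2+26\kappa+9}}{4(\kappa-1)}.$$
Define
$$\eta_*(\kappa)=\frac{2(2q_*-1)}{q_*(3q_*-1+q_*^2-q_*^3)} .$$

**Theorem 5.1 (Specialization frontier).** Fix $\kappa>9$. Then $\eta_*=\eta_*(\kappa)$ is less than $1$ and satisfies
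$$\frac{64}{\kappa+55}\le\eta_*\le\frac{64}{\kappa+39}.$$

(a) *(Achievability.)* For $0<\eta<\eta_*$, there is a deterministic blind rule whose experts always have own-task share at least $\eta$. For all $d$ and $K$, and every collection of conditioning at most $\kappa$, Algorithm 1 with $\alpha=\frac12(1-\eta/\eta_*)$ merges these experts into a model whose share on every task is at least
$$\frac{(1-\eta/\eta_*)^2}{4\kappa}.$$

(b) *(A hard pair.)* There is a pair in $\mathbb R^3$ of conditioning $\kappa$ with the following property. If the experts $\tau_k\in\operatorname{range}H_k$ have own-task shares at least $\eta_*$, then no nonnegative combination of them has positive mean share. This holds even if the experts are chosen jointly.

(c) *(All blind rules.)* For $\eta_*<\eta\le1$, there is a constant $C=C(\kappa,\eta)$ with the following property. Let $d$ be a multiple of $3$. Take any blind rule whose experts have own-task share at least $\eta$ almost surely on every task. Then some pair in $\mathbb R^d$ of conditioning $\kappa$ satisfies
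$$\mathbb E\ \sup_{\lambda_1,\lambda_2\ge0}\ \frac12\sum_{k=1}^2\operatorname{sh}_k(\lambda_1\tau_1+\lambda_2\tau_2)\le\frac Cd .$$

Appendices A.3 and A.4 give the proof. The rule in (a) returns a positive combination of the unregularized expert $\bar\theta$ and one penalized expert $\tau^\omega$. It chooses $\omega$ by a one-dimensional search on its own task.

For $\kappa<9$, fully trained experts can be merged by Theorem 4.1(a). For every $\kappa>9$, part (b) shows that this can fail.

**Remark 5.2 (Distance of the penalty from the frontier).** If $\bar\theta$ is an eigenvector of $H$ with eigenvalue $1/\kappa$, then $\tau^\mu$ has share $1-(\kappa\mu/(1+\kappa\mu))^2$. By (3), a common penalty that guarantees merging can guarantee an own-task share of at most $(16+o(1))\kappa^{-3/2}$. The table evaluates the formulas.

| $\kappa$ | $16$ | $25$ | $100$ | $10^4$ |
|---|---|---|---|---|
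| Critical penalty $\mu_*$ | $0.042$ | $0.125$ | $0.68$ | $11.9$ |
| Share guaranteed by the penalty, at most | $0.84$ | $0.43$ | $0.029$ | $1.7\cdot10^{-5}$ |
| Frontier $\eta_*$ | $0.976$ | $0.899$ | $0.454$ | $6.4\cdot10^{-3}$ |

The order $1/\kappa$ is already reached by one gradient step (Proposition 6.1(c)). Theorem 5.1 shows that unlimited local computation improves on this by only a constant factor, and identifies the best value at each $\kappa$.

## 6 Beyond the Quadratic Regime

The lower bounds apply to any class of losses containing the quadratics. The upper bounds extend as follows, with $g_k=-\nabla\mathcal L_k(0)$ and $p_k=2(\mathcal L_k(0)-\mathcal L_k^\star)$.

**Proposition 6.1 (Smooth convex losses).** Let the losses be convex with $1$-Lipschitz gradients in the normalized coordinates, and let the conditioning be at most $\kappa$. Then some nonnegative merge gives every task a share of at least:

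(a) $(1-\kappa/9)^2/(2\kappa)$, if the experts are minimum-norm minimizers and $\kappa<9$;

(b) $(1-\kappa/\kappa')^2/(4\kappa)$, if the experts minimize the penalized objectives with $\mu>0$, and $\kappa<\kappa':=4(1+\mu+\mu^2)$;

(c) $1/(4\kappa)$, if $\tau_k=g_k$. These experts also have own-task share at least $1/(4\kappa)$.

The proof is in Appendix A.5. For smooth convex losses, the threshold of unregularized training is therefore still exactly $9$. The critical penalty has order $\sqrt\kappa$, and the frontier has order $1/\kappa$.

## 7 Related Work

The penalty, the domination assumption and the identification of the first-order obstruction come from Moayedikia [1]. Porrello et al. [3] use a related curvature penalty. Liu et al. [4] bound the interference of penalized least-squares experts under a relative spectral condition. These analyses bound or penalize a quadratic interference term. They do not determine when a merge improves on the base model, and they give no lower bound over training rules.

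Horoi et al. [5] observe that overtrained experts merge worse. Zhou et al. [6] explain this by showing that one-step task vectors are gradients and bounding the deviation caused by further steps. Theorem 5.1 shows that, in the worst case, accuracy itself causes the failure, whichever training method produces it.

In distributed optimization, Charles and Konečný [7] derive frontiers between convergence speed and fixed-point bias for local updates, and Wang [8] gives sharp bounds on that bias. A common minimizer is a fixed point of these methods, so our one-shot obstruction is a different phenomenon. Arjevani and Shamir [12] prove a one-round lower bound, up to constants, from a limit on message length. Their tasks have different minimizers, and local accuracy plays no role.

Several ingredients are borrowed. Example 3.2 is a quantitative form of the common descent direction of multi-objective optimization [13]. Projecting an unknown solution onto computable directions, as in Algorithm 1, is used in optimized row-projection methods [14]. Pairing an extremal polynomial with a worst-case spectrum follows lower bounds for linear equations [15], and random rotation is a standard way to hide directions. Appendix A.5 combines interpolation inequalities in the manner of performance estimation [16].

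## 8 Conclusion

For compatible quadratic tasks, merge-aware training has an exact limit. No accuracy need be sacrificed below conditioning $9$. Above it, the best own-task guarantee consistent with useful task arithmetic is $\eta_*(\kappa)\sim64/\kappa$, and two tasks already force this limit.

These are worst-case statements, and typical collections may merge much better. The upper bounds assume compatibility, a known bound on $\kappa$ and exact local solves. Theorem 5.1(c) concerns nonnegative scalar weights. Some restriction on the merge is necessary there, because an arbitrary rule could encode its whole task in a checkpoint. We have not determined the best merged share inside the frontier, or the exact frontier for general convex losses.

## Appendix A: Proofs

Two lemmas are used throughout. For a quadratic task, $\nu(h)$ denotes the squared norm of the component of $\bar\theta$ in the $h$-eigenspace of $H$. Thus $\sum_h\nu(h)=\|\bar\theta\|^2$ and $\sum_hh\,\nu(h)=p$.

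**Lemma A.1 (Projection).** Consider convex losses with $1$-Lipschitz gradients and conditioning at most $\kappa$. Let $u$ be the projection of $\theta^\star$ onto $\{\sum_k\lambda_k\tau_k:\lambda\ge0\}$. For all $k$, $t>0$ and $s\ge0$,
$$\langle g_k,u\rangle\ge\langle g_k,\theta^\star\rangle-\frac{\|g_k+t\theta^\star-s\tau_k\|^2}{4t}.\tag{4}$$
If $\langle g_k,u\rangle\ge\alpha p_k$ with $\alpha>0$, then $\operatorname{sh}_k(\alpha u/\kappa)\ge\alpha^2/\kappa$.

*Proof.* The residual $e=\theta^\star-u$ satisfies $\langle e,\tau_k\rangle\le0$ and $\langle e,\theta^\star\rangle=\|e\|^2$. With $r=g_k+t\theta^\star-s\tau_k$,
$$\langle g_k,e\rangle\le\langle r,e\rangle-t\|e\|^2\le\|r\|^2/(4t).$$
This is (4). Next, $\|u\|^2\le\|\theta^\star\|^2\le\kappa p_k$. For $x\ge0$, smoothness gives
$$\mathcal L_k(0)-\mathcal L_k(xu)\ge x\alpha p_k-x^2\kappa p_k/2 .$$
Take $x=\alpha/\kappa$ and divide by $p_k/2$. ∎

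**Lemma A.2 (Mirror task).** Let $\theta^\star$ be any minimizer of a quadratic task $\mathcal L$. Suppose $n$ satisfies
$$\langle n,g\rangle>0,\qquad\langle n,g\rangle\langle n,\theta^\star\rangle=p\|n\|^2.\tag{5}$$
Let $\Pi$ be the orthogonal projection onto $E=\operatorname{span}(n,\theta^\star)$, and let $Q=2\Pi-I$. Then $\mathcal L\circ Q$ is minimized by $\theta^\star$ and has the same $p$. The mean share of $\theta$ on the pair is
$$\frac1p\Bigl(\frac{2\langle n,g\rangle}{\|n\|^2}\langle n,\theta\rangle-\|\theta\|_{\bar H}^2\Bigr),\qquad\bar H=\tfrac12(H+QHQ).\tag{6}$$

*Proof.* The matrix $Q$ fixes $0$ and $\theta^\star$, which gives the first claim. By (5) and $\langle g,\theta^\star\rangle=p$, the vector $g-\langle n,g\rangle n/\|n\|^2$ is orthogonal to both $n$ and $\theta^\star$. Hence
$$g+Qg=2\Pi g=2\langle n,g\rangle n/\|n\|^2 .$$
Average (1) over the two tasks. ∎

Both explicit constructions below have $H=\operatorname{diag}(0,h_0,1)$ with $0<h_0<1$. In both, $\theta^\star$ has positive entries and $n$ has signs $(+,-,+)$. The first basis vector $e_1$ is then not in $E^\perp$. It is not in $E$ either, since the last two coordinates of $n$ and $\theta^\star$ are linearly independent. Therefore
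$$|\langle e_1,Qe_1\rangle|<1\qquad\text{and}\qquad\bar H\succ0.\tag{7}$$
In particular, $\theta^\star$ is the only common minimizer, and the conditioning equals $\|\theta^\star\|^2/p$.

### A.1 Proof of Theorem 3.1

*(a)* Since $\theta^\star-\bar\theta_k\in\ker H_k$, we have $o_k=\langle\tau_k,\theta^\star\rangle$. Step 1 of Algorithm 1 therefore computes the projection $u$. By the same orthogonality, $\langle g_k,\theta^\star\rangle=p_k$ and
$$\|g_k+t\theta^\star-s\tau_k\|^2\le\|g_k+t\bar\theta_k-s\tau_k\|^2+t^2(\kappa p_k-\|\bar\theta_k\|^2).$$
Optimizing (4) over $t$ and $s$ gives $\langle g_k,u\rangle\ge\alpha p_k$. Apply Lemma A.1.

*(b)* Add a kernel vector to $\bar\theta$ to obtain a minimizer $\theta^\star$ with $\|\theta^\star\|^2=\kappa p$. It suffices to find $n$ satisfying (5) and $\langle n,\tau\rangle\le0$. Indeed, $Qn=n$ then gives $\langle n,Q\tau\rangle\le0$, and (6) applies.

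If $\langle\theta^\star,\tau\rangle\le0$, take $n=\theta^\star$. Otherwise, note that the hypothesis on the margin gives
$$F(t,s)=\|g+t\theta^\star-s\tau\|^2-4tp\ge0\qquad(t\in\mathbb R,\ s\ge0).$$
The vectors $\theta^\star$ and $\tau$ are linearly independent. If they were not, they would be positive multiples of each other, and $F$ would take the values $\|g\|^2-4tp$ for all $t>0$.

Thus $F$ attains its minimum. At the minimizer, $n=g+t\theta^\star-s\tau$ satisfies
$$\langle n,\theta^\star\rangle=2p,\qquad\langle n,\tau\rangle\le0,\qquad s\langle n,\tau\rangle=0.$$
Using $F\ge0$, we get $\|n\|^2=\langle n,g\rangle+2tp\le\langle n,g\rangle+\frac12\|n\|^2$. Hence $\langle n,g\rangle>0$ and
$$\langle n,g\rangle\langle n,\theta^\star\rangle-p\|n\|^2\ge0.$$
Now add a multiple of a nonzero kernel vector to $n$. This changes neither $\langle n,g\rangle$ nor $\langle n,\tau\rangle$. The last expression tends to $-\infty$ as the multiple grows, so some multiple gives (5). ∎

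### A.2 Proof of Theorem 4.1

*Step 1: a polynomial identity.* Put $q=(\sqrt{1+\mu}-\sqrt\mu)^2\in(0,1]$. Then $\mu=(1-q)^2/(4q)$ and $\kappa_\mu=(1+2/q)^2$. Let $N=2-q+q^2$ and
$$t=\frac{q^2}{2+q},\quad b=\frac{q^2(2-q)}{2+q},\quad s=\frac{(1+q)^2N}{4q(2+q)},\quad h_0=\frac{(1-q)(N+2q)}{4(2+q)}.$$
These satisfy $t\kappa_\mu=2+q$ and $t^2\kappa_\mu+b=4t$. Define $\varphi(h)=h/(h+\mu)$ and $r(h)=h+t-s\varphi(h)$.

For $\mu>0$ we have $h_0\in(0,1)$ and $h_0+\mu=(1-q^2)N/(4q(2+q))$. Substitution gives
$$\varphi(h_0)=\frac{q(N+2q)}{(1+q)N},\qquad\varphi(1)=\frac{4q}{(1+q)^2},$$
$$r(0)=t,\quad r(h_0)=-\frac{qN}{2(2+q)},\quad r(1)=\frac{2q}{2+q},\quad r'(h_0)=-\frac{q(2-q)}N.$$
Using $(2-q)(1-q)=N-2q$, we see that $r(h)^2-t^2-bh$ vanishes at $0$ and $1$ and has a double zero at $h_0$. Its product with $(h+\mu)^2$ is a monic quartic. Therefore
$$r(h)^2-t^2-bh=\frac{h(h-1)(h-h_0)^2}{(h+\mu)^2}\le0\qquad(0<h\le1).\tag{8}$$
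For $\mu=0$, identity (8) reads $(h-\frac13)^2-\frac19-\frac h3=h(h-1)$, which also holds.

*Step 2: part (a).* By (8),
$$\|g+t\bar\theta-s\tau^\mu\|^2=\sum_h\nu(h)r(h)^2\le t^2\|\bar\theta\|^2+bp.$$
The margin is therefore at least
$$1-\frac{t^2\kappa+b}{4t}=\frac{2+q}4\Bigl(1-\frac\kappa{\kappa_\mu}\Bigr)\ge\frac12\Bigl(1-\frac\kappa{\kappa_\mu}\Bigr).$$
Apply Theorem 3.1(a).

*Step 3: part (b).* Take $H=\operatorname{diag}(0,h_0,1)$ and $\theta^\star=(\sqrt{\nu_0},\sqrt{\nu_1},1)$, where
$$\nu_1=\frac{16}{(1+q)(N+2q)},\qquad p=\nu_1h_0+1=\frac{6-q+q^2}{(1+q)(2+q)},\qquad\nu_0=\kappa_\mu p-\nu_1-1.$$
Here $\nu_0>0$, because $\kappa_\mu>9$, $p\ge1$ and $\nu_1<8$. By construction, $\|\theta^\star\|^2=\kappa_\mu p$.

Let $n=r(H)\theta^\star=g+t\theta^\star-s\tau^\mu$. The values in Step 1 give
$$\langle n,\tau^\mu\rangle=\nu_1r(h_0)\varphi(h_0)+r(1)\varphi(1)=0,$$
$$\langle n,g\rangle=\nu_1h_0r(h_0)+r(1)=2tp.$$
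Since $r^2=t^2+bh$ at all three eigenvalues, $\|n\|^2=(t^2\kappa_\mu+b)p=4tp$. Comparing this with $\|n\|^2=\langle n,g\rangle+t\langle n,\theta^\star\rangle$ gives $\langle n,\theta^\star\rangle=2p$.

Thus (5) holds. The experts $\tau^\mu$ and $Q\tau^\mu$ of the mirror pair are both orthogonal to $n$. Equations (6) and (7) prove (b).

*Step 4: part (c).* Rotate the pair so that $n$ lies on a coordinate axis, and let $R$ change the sign of that coordinate. Compose both losses with $R$ to get a second pair. The experts are unchanged, since they are orthogonal to $n$. The scalars $o_k$ and the Hessian diagonals are also unchanged. By (6), the two mean shares of $\theta$ sum to
$$-\bigl(\|\theta\|_{\bar H}^2+\|R\theta\|_{\bar H}^2\bigr)/p,$$
which is negative for $\theta\ne0$. ∎

### A.3 Proof of Theorem 5.1(a)

*Step 1: a variational formula.* For $0<q<1$, define
$$\Psi(q,\rho)=\Bigl(1+\frac2q\Bigr)^2+\rho\Bigl(\frac2q+\frac2{1-q}\Bigr)^2.$$
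The definition of $\eta_*$ is equivalent to
$$\rho_*:=\frac{1-\eta_*}{\eta_*}=\frac{(2+q_*)(1-q_*)^3}{2(2q_*-1)}>0.$$
The function $\Psi(\cdot,\rho_*)$ is convex. Its derivative
$$-\frac{4(2+q)}{q^3}+\frac{8\rho_*(2q-1)}{q^3(1-q)^3}$$
vanishes at $q_*$, where the function equals $\kappa$. Hence
$$\min_{0<q<1}\Psi(q,\rho_*)=\kappa.\tag{9}$$
We always have $\Psi(q,\rho_*)\ge9+64\rho_*$, and $\Psi(\frac12,\rho_*)=25+64\rho_*$. These give the stated bounds on $\eta_*$.

*Step 2: a family of experts.* Put $\varepsilon=1-\eta$ and $\rho=\varepsilon/\eta>\rho_*$. A task with $\|\bar\theta\|^2>\kappa p$ belongs to no admissible collection, and on it the rule returns $\bar\theta$. For any other task and $0<q<1$, define
$$t=\frac{q^2(1-q)}{(2+q)(1-q)+2\rho},\qquad z=\frac{1-q^2}{2q},\qquad\omega=z^2,$$
$$a=qz+t(z+q),\qquad s=a+t,\qquad b=q^2-2qt,$$
$$w=t\bar\theta+(\omega+a)(H+\omega I)^{-1}g.$$
The candidate expert is $w/s\in\operatorname{range}H$. Let
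$$X(q)=\|g+t\bar\theta-w\|^2+t^2(\kappa p-\|\bar\theta\|^2)-4tp,$$
$$Y(q)=\bigl(\|w-s\bar\theta\|_H^2-\varepsilon s^2p\bigr)/\omega.$$
By (1), the candidate has share at least $\eta$ exactly when $Y(q)\le0$. By (2), its margin is at least $-X(q)/(4tp)$.

*Step 3: a bound on $X+Y$.* On the $h$-eigenspace, the vectors $g+t\bar\theta-w$ and $w-s\bar\theta$ are obtained from $\bar\theta$ by multiplying by
$$\frac{h(h-a)}{h+\omega}\qquad\text{and}\qquad\frac{\omega(h-a)}{h+\omega},\tag{10}$$
respectively. Comparing coefficients and using $2qz+q^2=1$ gives the identity
$$h(h-a)^2-(t^2+bh)(h+\omega)=(h-1)(h-tz)^2.$$
Consequently,
$$\|g+t\bar\theta-w\|^2+\frac{\|w-s\bar\theta\|_H^2}\omega=\sum_h\nu(h)\frac{h(h-a)^2}{h+\omega}\le t^2\|\bar\theta\|^2+bp.$$
It follows that $X+Y\le p\,(t^2\kappa+b-4t-\varepsilon s^2/\omega)$.

To evaluate this, put $A=1+2/q$, $\beta=(1+q)/(1-q)$ and $y=q/t$. Then
$$A+\beta=\frac2{q(1-q)},\qquad y=A+\rho(A+\beta),\qquad\frac sz=q+t\beta.$$
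Since $\varepsilon=\rho/(1+\rho)$,
$$\frac{4t-b+\varepsilon s^2/\omega}{t^2}=A^2-(y-A)^2+\varepsilon(y+\beta)^2=\Psi(q,\rho).$$
With (9), this yields
$$X(q)+Y(q)\le-pt^2\bigl(\Psi(q,\rho)-\kappa\bigr)\le-\frac{4pt^2(\rho-\rho_*)}{q^2(1-q)^2}.\tag{11}$$

*Step 4: choosing $q$.* As $q\to1$, the numbers $t,\omega,a$ tend to $0$. By (10) and $(h-a)^2\le h^2+a^2$,
$$\|w-s\bar\theta\|_H^2/\omega\le(\omega+a^2)\|\bar\theta\|^2\to0.$$
Also $s^2/\omega\ge q^2$. Hence $Y(q)<0$ for $q$ near $1$.

If $Y$ has a zero in $(0,1)$, the rule takes the largest one. The expert then has share $\eta$. By (11), its margin is at least
$$\frac{\rho-\rho_*}{(1-q)\bigl((2+q)(1-q)+2\rho\bigr)}\ge\frac{\rho-\rho_*}{2(1+\rho)}=\frac12\Bigl(1-\frac\eta{\eta_*}\Bigr).$$

Otherwise $Y<0$ throughout $(0,1)$, by continuity, and every candidate has share at least $\eta$. As $q\to0$, we have $t\sim q^2/(2+2\rho)$, $a\to\frac12$ and $\omega\sim1/(4q^2)$. By (10), $X(q)=-4tp+O(q^4)$. The rule takes the largest $q\in\{\frac12,\frac14,\dots\}$ with $X(q)\le-2tp$, which gives margin at least $\frac12$.

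In both cases, Theorem 3.1(a) completes the proof. ∎

### A.4 Proof of Theorem 5.1(b) and (c)

*Step 1: the hard pair.* Write $q=q_*$ and set
$$t=\frac{2q-1}{2+q},\qquad h_0=\frac{t(1-q^2)}{2q},$$
$$\nu_1=\frac{4q}{t(1+q)},\qquad\nu_0=(1+2q)\nu_1,\qquad\nu_2=(2+q)(2q-1).$$
Take $H=\operatorname{diag}(0,h_0,1)$ and
$$\theta^\star=\bigl(\sqrt{\nu_0},\sqrt{\nu_1},\sqrt{\nu_2}\bigr),\qquad n=\Bigl(t\sqrt{\nu_0},\,-qt\sqrt{\nu_1},\,\frac{2q}{2+q}\sqrt{\nu_2}\Bigr).$$
Since $\nu_1h_0=2(1-q)$, substitution gives
$$p=q(2q+1),\qquad\|\theta^\star\|^2=(2q+1)^2/t=\kappa p,$$
$$\langle n,\theta^\star\rangle=2p,\qquad\langle n,g\rangle=2tp,\qquad\|n\|^2=4tp.$$
Lemma A.2 and (7) give a pair of conditioning $\kappa$ whose mean share is
$$\bigl(\langle n,\theta\rangle-\|\theta\|_{\bar H}^2\bigr)/p,\qquad\text{where }\bar H\succeq\sigma_0I\text{ for some }\sigma_0>0.\tag{12}$$

*Step 2: accurate experts point away from $n$.* With $D=3q-1+q^2-q^3$, we compute
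$$\langle n,\bar\theta\rangle=-\frac{4q^2}{1+q}+2q(2q-1)=-\frac{2p(1-q)}{1+q},$$
$$\|n\|_{H^+}^2=\frac{8q^4}{(1+q)^2(1-q)}+4q^2t=\frac{4qpD}{(1+q)^2(1-q)(2+q)}.$$
Therefore
$$\frac{\langle n,\bar\theta\rangle^2}{p\|n\|_{H^+}^2}=\frac{(2+q)(1-q)^3}{qD}=1-\eta_*.$$
Let $y\in\operatorname{range}H$ have share at least $\eta\ge\eta_*$. By (1) and Cauchy–Schwarz,
$$\langle n,y\rangle\le\langle n,\bar\theta\rangle+\|n\|_{H^+}\sqrt{(1-\eta)p}=-\delta,\tag{13}$$
where
$$\delta=\sqrt p\,\|n\|_{H^+}\bigl(\sqrt{1-\eta_*}-\sqrt{1-\eta}\bigr)\ge0.$$
Also $\|y\|\le M:=\|\bar\theta\|+\sqrt{p/h_0}$. Both bounds hold for the mirror task too, since $Qn=n$. Equations (12) and (13) prove (b).

*Step 3: experts with kernel components.* Now let $\eta>\eta_*$, so that $\delta>0$, and let $d=3m$. Tensor both Hessians with $I_m$. Tensor $\theta^\star$ and $n$ with one fixed unit vector of $\mathbb R^m$. Then rotate the whole instance by a Haar-distributed orthogonal matrix $U$, independent of the rule's seed. We keep the same symbols for the resulting objects. The conditioning, (12), (13) and the bound $M$ are unchanged.

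Both kernels now have dimension $m$. By (7), there is a constant $C_0$ independent of $m$ such that
$$\|v_1\|+\|v_2\|\le C_0\|v_1+v_2\|\qquad(v_k\in\ker H_k).$$
Write each expert as $\tau_k=y_k+v_k$, with $y_k\in\operatorname{range}H_k$ and $v_k\in\ker H_k$. The vector $y_k$ has the same own-task share as $\tau_k$, so Step 2 applies to it. Put
$$\xi=\max_k|\langle n,v_k\rangle|/\|v_k\|,$$
reading $0/0$ as $0$. For $\lambda\ge0$, let $\theta=\lambda_1\tau_1+\lambda_2\tau_2$ and $\Lambda=\lambda_1+\lambda_2$. Then
$$\langle n,\theta\rangle\le-\delta\Lambda+C_0\xi\|\lambda_1v_1+\lambda_2v_2\|\le-\delta\Lambda+C_0\xi\bigl(\|\theta\|+M\Lambda\bigr).$$
If $C_0M\xi\le\delta$, then (12) bounds the mean share by
$$\bigl(C_0\xi\|\theta\|-\sigma_0\|\theta\|^2\bigr)/p\le C_0^2\xi^2/(4\sigma_0p).$$
Otherwise the mean share is at most $1\le(C_0M\xi/\delta)^2$. In both cases, its supremum over $\lambda\ge0$ is at most $C_1\xi^2$, where $C_1$ depends only on $\kappa$ and $\eta$.

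*Step 4: averaging.* Multiply $U$ on the right by any orthogonal map that acts only on the unrotated kernel of task $k$. This changes neither the law of $U$ nor the pair $(H_k,g_k)$ seen by trainer $k$.

Condition on that pair and on the seed. Then $v_k$ is fixed, while the component of $n$ in $\ker H_k$ is uniform on a sphere of radius at most $\|n\|$. Hence $\mathbb E\xi^2\le2\|n\|^2/m$. By Fubini's theorem, some fixed $U$ satisfies (c) with $C=6C_1\|n\|^2$. ∎

### A.5 Proof of Proposition 6.1

Fix a task and drop its index. A convex function with $1$-Lipschitz gradient satisfies [17, Theorem 2.1.5]
$$\mathcal L(x)\ge\mathcal L(y)+\langle\nabla\mathcal L(y),x-y\rangle+\tfrac12\|\nabla\mathcal L(x)-\nabla\mathcal L(y)\|^2.\tag{14}$$
Taking $y=0$ shows that every minimizer $x$ satisfies
$$\langle g,x\rangle\ge\tfrac12(p+\|g\|^2).\tag{15}$$
In each case we bound $\langle g,u\rangle$ from below. The last statement of Lemma A.1 then gives the merged share.

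*(a)* The expert is the projection of $0$ onto the set of minimizers. Thus $\langle\tau,\theta^\star-\tau\rangle\ge0$, or equivalently $\|\theta^\star-2\tau\|\le\|\theta^\star\|$. Use (4) with $t=\frac13$ and $s=\frac23$, and then (15):
$$\langle g,u\rangle\ge\tfrac12\langle g,\theta^\star\rangle+\langle g,\tau\rangle-\tfrac34\|g\|^2-\tfrac1{12}\|\theta^\star\|^2\ge\tfrac34(1-\kappa/9)p.$$

*(b)* Here $\nabla\mathcal L(\tau)=-\mu\tau$. Put $\sigma=(1+\mu)\tau$ and $B=\langle\sigma,\theta^\star\rangle-\|\sigma\|^2$. Adding (14) at $(x,y)=(\theta^\star,\tau)$ and $(\tau,\theta^\star)$ gives $B\ge0$. Adding it at $(\theta^\star,\tau)$ and $(\tau,0)$ gives
$$\tfrac12(p+\|g\|^2)-\langle g,\sigma\rangle\le\frac\mu{1+\mu}B\le B.$$
Hence
$$2\langle\sigma,\theta^\star\rangle\ge p+\|\sigma\|^2+\|g-\sigma\|^2.$$

Adding (14) at $(0,\tau)$ and $(\tau,0)$ gives $\langle g-\mu\tau,\tau\rangle\ge\|g-\mu\tau\|^2$. This implies $\|g-\sigma\|\le\|\tau\|$ and $\|g\|\ge\mu\|\tau\|$. Therefore
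$$\|g\|^2+\|\sigma\|^2+\|g-\sigma\|^2\ge\tfrac12\kappa'\|g-\sigma\|^2.$$
Now use (4) with $s=1+\mu$ and $t=2/\kappa'$. Together with (15) and the last two displays, it gives
$$\langle g,u\rangle\ge\tfrac12\langle g+\sigma,\theta^\star\rangle-\frac{\kappa'}8\|g-\sigma\|^2-\frac{\kappa p}{2\kappa'}\ge\tfrac12(1-\kappa/\kappa')p.$$

*(c)* Taking $s=1$ and $t\to0$ in (4) gives $\langle g,u\rangle\ge\langle g,\theta^\star\rangle\ge p/2$. By smoothness, the own-task share of $g$ is at least $\|g\|^2/p$. By (15) and Cauchy–Schwarz, this is at least $p/(4\|\theta^\star\|^2)\ge1/(4\kappa)$. ∎
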